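# A Short Proof of Distribution Sensitivity Theorems for Chance-Constrained Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Römisch and Schultz showed that a bounded complete local minimizing set of a chance-constrained program is stable under perturbations of the distribution that are small in a discrepancy distance. They assume a locally Lipschitzian objective, a closed constraint multifunction, and a feasible set that is pseudo-Lipschitzian in the probability level at each minimizer. Then local minimizers persist and are upper semicontinuous, and the local optimal value obeys a Lipschitz estimate. If the objective has growth of order $q\ge1$ around a minimizer, the solutions obey a Hölder estimate. We obtain all these assertions from one inequality, by a self-contained argument in two short steps. No stability theorem of parametric optimization is used.

**Key Words.** Chance constraints, distribution sensitivity, improvement function, error bounds, power dispatch.

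## 1. Introduction

The distribution in a stochastic program is usually an estimate, so one needs to know how its errors affect the solutions. We consider this question for the problem

$$\min\{f(x): x\in\mathbb R^m,\ \mu(\{z\in\mathbb R^s: x\in X(z)\})\ge p_0\}. \tag{1}$$

Here $f$ is real-valued, $X$ is a multifunction from $\mathbb R^s$ to $\mathbb R^m$, $p_0\in(0,1)$, and $\mu$ belongs to the set $\mathcal P(\mathbb R^s)$ of Borel probability measures.

The two theorems of Römisch and Schultz in Ref. 1 give an answer. The first is proved in Ref. 2. The pseudo-Lipschitzian property is transferred there from the probability level to the measure, and Klatte's stability theorem (Ref. 3; see also Ref. 4) is then applied. The second theorem is deduced from the first by means of uniform inclusions between feasible sets on nested neighborhoods.

Extensions were given in Refs. 5–7. The most direct earlier proof that we know is in Ref. 7, which treats a wider class of programs. It shows that the feasible set has a closed graph as a function of the measure, and it obtains upper semicontinuity from Berge's stability theory. It then makes two local inclusions uniform by a covering argument and estimates values and solutions in turn. A different recent approach modifies the perturbed problem in order to weaken the regularity assumptions (Ref. 8).

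Our proof uses a single function $r$ of the unperturbed problem, the maximum of the objective gap and the probability deficit. First, $r$ is at most a multiple of the discrepancy at every perturbed solution. This requires only one comparison point. Second, a multiple of $r$ dominates the sum of all the errors to be estimated. This requires only one convergent subsequence and involves no perturbed measure. Upper semicontinuity needs no separate argument, because the indicator of leaving a prescribed neighborhood is one term of the sum. The transfer of regularity to the measure, Berge's and Klatte's theorems, the uniform inclusions, and the separate proof of the second theorem all become unnecessary.

The ingredients are known. The function $r$ is the improvement function associated with Huard's method of centers (Ref. 9). Comparing an infeasible point with a nearby feasible one is the mechanism of Ioffe's reduction theorem (Ref. 10) and of exact penalization (Ref. 11). The closest work in spirit relates calmness of solution mappings to error bounds for such a maximum function, in convex semi-infinite programming (Ref. 12), or to calmness of a level-set mapping (Ref. 13). What we contribute is the arrangement that yields both theorems at once.

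Section 2 contains the theorems, their proof, and the convex case. Section 3 recovers the estimates of Ref. 1 for power dispatch with a generalized concave demand distribution and a Slater point.

We use the notation of Ref. 1. Put $X^-(x):=\{z: x\in X(z)\}$. For $\nu\in\mathcal P(\mathbb R^s)$, $p\in\mathbb R$, and $V\subseteq\mathbb R^m$, let

$$
\begin{aligned}
C_p(\nu)&:=\{x:\nu(X^-(x))\ge p\},\\
\varphi_V(\nu)&:=\inf\{f(x):x\in C_{p_0}(\nu)\cap\operatorname{cl}V\},\\
\psi_V(\nu)&:=\{x\in C_{p_0}(\nu)\cap\operatorname{cl}V:f(x)=\varphi_V(\nu)\}.
\end{aligned}
$$

The subscript is omitted when $V=\mathbb R^m$. For open $V$, the set $\psi_V(\nu)$ is a *complete local minimizing (CLM) set* if $\emptyset\ne\psi_V(\nu)\subset V$. The mapping $\psi_V$ is *upper semicontinuous (usc)* at $\mu$ if each open set containing $\psi_V(\mu)$ contains $\psi_V(\nu)$ for all $\nu$ near $\mu$.

Let $\|\cdot\|$ be the Euclidean norm and $B_m$ its closed unit ball. The mapping $p\mapsto C_p(\mu)$ is *pseudo-Lipschitzian* at $(u,p_0)$ if there are a neighborhood $W$ of $u$ and a constant $\kappa>0$ such that

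$$C_p(\mu)\cap W\subseteq C_{p'}(\mu)+\kappa|p-p'|B_m,\qquad\text{for all }p,p'\text{ near }p_0. \tag{2}$$

## 2. Sensitivity Analysis

Fix a class $\mathcal B$ of Borel sets that contains every $X^-(x)$. Perturbations are measured by the discrepancy

$$\alpha_{\mathcal B}(\mu,\nu):=\sup_{B\in\mathcal B}|\mu(B)-\nu(B)|.$$

It does not matter below whether $\alpha_{\mathcal B}$ separates measures. The following are Theorems 2.1 and 2.2 of Ref. 1; concerning the point $x_0$, see Remark 2.1.

**Theorem 2.1.** Let $X$ have a closed graph, and let $f$ be Lipschitzian on bounded sets. Let $V$ be a bounded open set such that $\psi_V(\mu)$ is a CLM set, and let $p\mapsto C_p(\mu)$ be pseudo-Lipschitzian at $(u,p_0)$ for every $u\in\psi_V(\mu)$. Then $\psi_V$ is usc at $\mu$ with respect to $\alpha_{\mathcal B}$. Moreover, there are $L,\delta>0$ such that, for every $\nu\in\mathcal P(\mathbb R^s)$ with $\alpha_{\mathcal B}(\mu,\nu)<\delta$, the set $\psi_V(\nu)$ is a CLM set and

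$$|\varphi_V(\nu)-\varphi_V(\mu)|\le L\alpha_{\mathcal B}(\mu,\nu).$$

**Theorem 2.2.** Assume in addition that there are a point $x_0\in C_{p_0}(\mu)$ with $f(x_0)=\varphi_V(\mu)$, a seminorm $\|\cdot\|_*$, and constants $c>0$, $q\ge1$ such that

$$f(x)\ge f(x_0)+c\|x-x_0\|_*^q,\qquad\text{for all }x\in C_{p_0}(\mu)\cap\operatorname{cl}V.$$

Then $L$ and $\delta$ can be chosen so that also

$$\|x-x_0\|_*^q\le L\alpha_{\mathcal B}(\mu,\nu),\qquad\text{whenever }x\in\psi_V(\nu),\ \alpha_{\mathcal B}(\mu,\nu)<\delta.$$

**Proof of Theorems 2.1 and 2.2.** Put $K:=\operatorname{cl}V$ and $M:=\psi_V(\mu)$. Subtracting a constant from $f$, we may assume that $\varphi_V(\mu)=0$. Let $h:=0$ for Theorem 2.1 and $h(x):=c\|x-x_0\|_*^q$ for Theorem 2.2. In both cases, $f$ and $h$ have a common Lipschitz constant $\ell$ on the compact set $K$, and

$$0\le h\le f\qquad\text{on }C_{p_0}(\mu)\cap K. \tag{3}$$

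Since $X$ has a closed graph, $x\mapsto\mathbf 1_{X^-(x)}(z)$ is upper semicontinuous for each $z$. By Fatou's lemma, so is $x\mapsto\nu(X^-(x))$ for each $\nu$. Hence the sets $C_p(\nu)$ are closed, and

$$r(x):=\max\{f(x),\ p_0-\mu(X^-(x))\},\qquad x\in K,$$

is lower semicontinuous. If $r(x)\le0$, then $x$ is feasible and $f(x)\le 0$, so $x\in M$ and $f(x)=0$. Thus $r\ge0$, and $r$ vanishes only on $M$.

*Step 1. There are $a,\delta_0>0$ such that, if $\epsilon:=\alpha_{\mathcal B}(\mu,\nu)<\delta_0$, then $\psi_V(\nu)\neq\emptyset$ and $r\le a\epsilon$ on $\psi_V(\nu)$.*

Fix one point $u\in M\subset V$. For small $\epsilon$, (2) provides $y\in C_{p_0+\epsilon}(\mu)$ with $\|y-u\|\le\kappa\epsilon$, and hence $y\in V$. By the definition of $\epsilon$, we have $y\in C_{p_0}(\nu)$. So the compact set $C_{p_0}(\nu)\cap K$ is nonempty, and $f$ attains its minimum there. Each minimizer $x$ satisfies

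$$f(x)\le f(y)\le\ell\kappa\epsilon,\qquad \mu(X^-(x))\ge\nu(X^-(x))-\epsilon\ge p_0-\epsilon.$$

We may therefore take $a:=\max\{1,\ell\kappa\}$.

*Step 2. For each open set $G\supset M$, there is $b>0$ such that*

$$e:=|f|+h+\mathbf 1_{K\setminus G}\le b\,r\qquad\text{on }K. \tag{4}$$

Otherwise, there are $x_n\in K$ with $e(x_n)>nr_n$, where $r_n:=r(x_n)$. Passing to a subsequence, let $x_n\to v\in K$. As $e$ is bounded, $r_n\to0$. Lower semicontinuity gives $r(v)=0$, so $v\in M\subset G\cap V$.

By the definition of $r$, we have $x_n\in C_{p_0-r_n}(\mu)$. For large $n$, (2) at $v$, with its constant $\kappa'$, therefore provides $y_n\in C_{p_0}(\mu)$ with $\|x_n-y_n\|\le\kappa'r_n$. Eventually $x_n\in G$ and $y_n\in V$. Applying (3) at $y_n$, we get

$$e(x_n)\le 2f(y_n)+2\ell\kappa'r_n\le2f(x_n)+4\ell\kappa'r_n\le(2+4\ell\kappa')\,r_n.$$

For large $n$, this contradicts $e(x_n)>nr_n$.

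Together, the two steps show that, for $\alpha_{\mathcal B}(\mu,\nu)<\delta_0$ and every $x$ in the nonempty set $\psi_V(\nu)$,

$$|\varphi_V(\nu)-\varphi_V(\mu)|+h(x)+\mathbf 1_{K\setminus G}(x)\le ab\,\alpha_{\mathcal B}(\mu,\nu). \tag{5}$$

Once the right-hand side is less than $1$, the third term vanishes, that is, $\psi_V(\nu)\subset G$. Since $G$ was arbitrary, $\psi_V$ is usc at $\mu$. The choice $G=V$, with $\delta:=\min\{\delta_0,1/(ab)\}$, gives the CLM property. The first two terms of (5) then give the two estimates. □

**Remark 2.1.** The equality $f(x_0)=\varphi_V(\mu)$ follows from the growth condition whenever $x_0\in\operatorname{cl}V$. It is not written in the statement in Ref. 1, but the proof there uses it, and it cannot be omitted. Indeed, take $m=1$, $X(z)\equiv\{0,1\}$, $f(x)=x$, $V=(1/2,3/2)$, $x_0=0$, $c=q=1$, and $\|\cdot\|_*=|\cdot|$. All the other hypotheses hold. But $\psi_V(\mu)=\{1\}$, so the conclusion fails for $\nu=\mu$.

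**Remark 2.2.** The proof uses only two consequences of (2). Step 1 needs $\operatorname{dist}(u,C_{p_0+\epsilon}(\mu))=O(\epsilon)$ at a single minimizer $u$. Step 2 needs (2) at each minimizer, but only for $p\le p'=p_0$. Both theorems therefore hold under these weaker conditions. They are versions of Lipschitz lower semicontinuity and calmness, which are also the conditions on the feasible set in Ref. 13.

We turn to convex constraints. For $\gamma\in(-\infty,0)$, write $\mu\in\mathcal M_\gamma$ if

$$\mu((1-t)B_1+tB_2)\ge[(1-t)\mu(B_1)^\gamma+t\mu(B_2)^\gamma]^{1/\gamma} \tag{6}$$

for all $t\in[0,1]$ and all Borel sets $B_1,B_2$ of positive measure for which the set on the left is Borel. Logarithmic concave measures belong to each of these classes. The next result is Corollary 2.1 and Remark 2.2 of Ref. 1. We verify (2) by moving toward a Slater point, as in Ref. 14.

**Corollary 2.1.** Let $\mu\in\mathcal M_\gamma$ for some $\gamma\in(-\infty,0)$, and let $f$ be Lipschitzian on bounded sets. Let $X$ have a closed convex graph and a bounded range. Suppose that $\mu(X^-(\bar x))>p_0$ for some $\bar x$. Then the conclusions of Theorem 2.1 hold for the global mappings $\varphi$ and $\psi$. So does the conclusion of Theorem 2.2, if its growth condition holds on $C_{p_0}(\mu)$ for some $x_0\in\psi(\mu)$.

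**Proof.** Let $V$ be an open ball containing the range of $X$. Then $C_p(\nu)\subset V$ for all $\nu$ and all $p>0$. Hence $\varphi_V=\varphi$ and $\psi_V=\psi$. Since $C_{p_0}(\mu)$ is nonempty and compact, $\psi(\mu)$ is a CLM set.

Put $g(x):=\mu(X^-(x))$. Convexity of the graph gives

$$(1-t)X^-(x)+tX^-(x')\subseteq X^-((1-t)x+tx'),$$

and the set on the left is $\sigma$-compact. By (6), the set $\{g>0\}$ is convex and $g^\gamma$ is convex on it.

Let $\bar p:=g(\bar x)$, and let $I\subset(0,\bar p)$ be a compact interval with $p_0$ in its interior. For $p<p'$ in $I$ and $x\in C_p(\mu)$, put

$$t:=\frac{p^\gamma-(p')^\gamma}{p^\gamma-\bar p^{\,\gamma}}\in(0,1),\qquad y:=(1-t)x+t\bar x.$$

Then $g(y)^\gamma\le(1-t)p^\gamma+t\bar p^{\,\gamma}=(p')^\gamma$, so $y\in C_{p'}(\mu)$. Also, $\|y-x\|\le t\operatorname{diam}V\le\kappa(p'-p)$, with $\kappa$ independent of $x,p,p'$. For $p'\le p$, we simply have $C_p(\mu)\subseteq C_{p'}(\mu)$. Thus (2) holds, and the theorems apply. □

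## 3. Application to Power Dispatch

The dispatch model of Ref. 1 has the form

$$\min\{f(x):=y^THy+d^Tx:\ x=(y,w)\in X_0,\ F_\mu(Ax)\ge p_0\}.$$

The vector $y$ lists the thermal outputs, and $w$ lists the storage and contract decisions. The matrix $H$ is symmetric and positive definite, $X_0$ is a bounded convex polyhedron, $Ax$ is the net supply, and $F_\mu$ is the distribution function of the demand.

This is (1) with $X(z)=\{x\in X_0:Ax\ge z\}$. Each set $X^-(x)$ is empty or a lower orthant. We may therefore take for $\alpha_{\mathcal B}$ the Kolmogorov distance

$$d_K(\mu,\nu):=\sup_z|F_\mu(z)-F_\nu(z)|.$$

Suppose that $\mu\in\mathcal M_\gamma$ for some $\gamma\in(-\infty,0)$ and that $F_\mu(A\bar x)>p_0$ for some $\bar x\in X_0$. By the preceding proof, the feasible set is convex and there is an optimal policy $x_0=(y_0,w_0)$. Let $c>0$ be the least eigenvalue of $H$. Every feasible $x$ satisfies $\nabla f(x_0)^T(x-x_0)\ge0$, and hence

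$$f(x)\ge f(x_0)+(y-y_0)^TH(y-y_0)\ge f(x_0)+c\|y-y_0\|^2.$$

Now apply Corollary 2.1 with $q=2$ and $\|(y,w)\|_*:=\|y\|$. For all $\nu$ with $d_K(\mu,\nu)$ sufficiently small, optimal policies exist, and each $(y,w)\in\psi(\nu)$ satisfies

$$|\varphi(\nu)-\varphi(\mu)|\le Ld_K(\mu,\nu),\qquad\|y-y_0\|\le[Ld_K(\mu,\nu)]^{1/2}.$$

These are the estimates of Ref. 1 for generation costs and thermal outputs.
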